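\documentclass[preprint,3p,11pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{notation}{Notation}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal O}
\newcommand{\leqdef}{\vcentcolon=}
\newcommand{\rd}{{\rm d}}
\newcommand{\ind}{\mathbf{1}}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{The exact price of an unknown variance: sharp normal bounds for the noncentral Student and $F$ distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For normal observations, we determine the exact finite-sample cost of testing a mean without knowing the variance. We prove that the efficiency of the Student, $F$ and Hotelling tests, relative to their known-variance counterparts, decreases strictly with the noncentrality, and we give both of its limits in closed form. This holds for all degrees of freedom and all levels (below $1/2$ for one-sided tests). Up to null sets, each of these tests is the only test of its level that maximizes the worst-case efficiency, with no restriction to invariant or unbiased tests. In particular, at the $5\%$ level and for every $m\geq 1$, the two-sided Student test on $m+4$ observations is more powerful at every alternative than the two-sided $z$-test on $m$ observations, while no unknown-variance test of that level on $m+3$ observations matches the $z$-test at every alternative.
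\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

For $p,\nu>0$ and $\lambda\geq 0$, let $\chi_p^2(\lambda)$ and $\chi_\nu^2$ be independent chi-square variables, the first with noncentrality $\lambda$. Fix $\alpha\in(0,1)$, let $F$ be the upper $\alpha$ point of the $F_{p,\nu}$ distribution, and set
\begin{equation}\label{eq:def}
B\leqdef\frac{\chi_p^2(\lambda)}{\chi_p^2(\lambda)+\chi_\nu^2},\qquad b_{p,\nu}\leqdef\frac{pF}{\nu+pF},\qquad \beta_{p,\nu}(\lambda)\leqdef\PP(B>b_{p,\nu}).
\end{equation}
For normal observations, $\beta_{p,\nu}$ is the power function of the level-$\alpha$ $F$-test, of Hotelling's $T^2$ test and, when $p=1$, of the two-sided Student test. When the variance is known, these tests are replaced by the chi-square test, whose power is
\[
\beta_{p,\infty}(\lambda)\leqdef\PP\big(\chi_p^2(\lambda)>c_p\big),\qquad\text{where } \PP(\chi_p^2>c_p)=\alpha.
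\]

We also treat the \emph{one-sided case}, in which $p=1$ and $\alpha<1/2$. Here $t$ and $z$ are the upper $\alpha$ points of the Student $t_\nu$ and standard normal distributions, and the definitions become
\[
b_{1,\nu}\leqdef\frac{t^2}{\nu+t^2},\qquad \beta_{1,\nu}(\lambda)\leqdef\PP\big(T_\nu(\sqrt\lambda)>t\big),\qquad \beta_{1,\infty}(\lambda)\leqdef\Psi(z-\sqrt\lambda),\qquad c_1\leqdef z^2,
\]
where $T_\nu(\delta)$ is a noncentral Student variable and $\Psi$ is the standard normal survival function.

Our starting point is \citet{Ouimet2022}, who approximates the central Student survival function by evaluating $\Psi$ at a corrected argument; see also \citet{Pinelis2015} for exact bounds without a correction. The approximations of \citet{JohnsonWelch1940}, and the others compared by \citet{vanEeden1961}, play the same role for the noncentral distribution. One purpose of such formulas is to say how much is lost by having to estimate the variance. We answer that question with inequalities valid for every $\nu$.

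Our first aim (Theorem~\ref{thm:efficiency}) is to describe the efficiency $r(\lambda)$ defined by $\beta_{p,\nu}(\lambda)=\beta_{p,\infty}(r(\lambda)\lambda)$. We prove that it decreases strictly from an explicit value to $1-b_{p,\nu}$. Hence
\begin{equation}\label{eq:main}
\beta_{p,\nu}(\lambda)>\beta_{p,\infty}\big((1-b_{p,\nu})\lambda\big),\qquad \lambda>0,
\end{equation}
and the factor $1-b_{p,\nu}$ cannot be increased. The closest exact results that we know of are due to \citet{Ghosh1973} and \citet{DasGuptaPerlman1974}, who show that the power of the $F$-test increases with $\nu$ and decreases with $p$. In the present terms, they give $r(\lambda)<1$.

Our second aim (Theorem~\ref{thm:optimality}) is to show that \eqref{eq:main} characterizes the classical tests: up to null sets, no other test of level $\alpha$ achieves this bound. The usual finite-sample optimality theorems either restrict the competitors by unbiasedness or invariance, or use the Hunt--Stein theorem, which does not apply to the full linear group of Hotelling's problem. For that problem, \citet{Stein1956} proved admissibility, \citet{GiriKieferStein1963} proved minimaxity at fixed $\lambda$ in the simplest case, and \citet{GiriKiefer1964} proved local and asymptotic minimaxity. Our criterion, the worst-case efficiency, is different from minimaxity at fixed $\lambda$, and we solve it in every dimension and at every sample size.

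Our third aim (Theorem~\ref{thm:observations} and Corollary~\ref{cor:five}) is to express the loss as a number of observations. This question has a long history. \citet{Fisher1935} proposed the efficiency factor $(\nu+1)/(\nu+3)$, and \citet{NeymanTokarska1936} studied the power of the Student test numerically. \citet{Walsh1949} estimated the loss at about $c_1/2$ observations. \citet{HodgesLehmann1970} obtained this number as the limiting deficiency when the power is fixed and the sample size tends to infinity, and it is the correction used in the sample size formula of \citet{Guenther1981}. Recently, \citet{Vos2026} found a loss of about half an observation in terms of Fisher information, and noted that this does not make the two tests equivalent. We prove that, for one sample of any size $n>p$, the loss is below $\max\{c_p,p+2\}$ at every alternative. Its supremum over the alternatives tends to $c_p$ as $n\to\infty$, which for $p=1$ is twice the Hodges--Lehmann value.

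\begin{notation}
We write $I_b(a,q)$ for the distribution function at $b$ of the beta law with parameters $a,q>0$, and
\[
f(a,q,b)\leqdef b(1-b)\,\frac{\partial I_b(a,q)}{\partial b}=\frac{\Gamma(a+q)}{\Gamma(a)\Gamma(q)}\,b^a(1-b)^q.
\]
By convention, $b_{p,\infty}=0$. Tests are compared at the same level $\alpha$. They may be randomized, and their sample sizes are fixed in advance.
\end{notation}

\section{Normal bounds for the noncentral Student and $F$ distributions}\label{sec:main.results}

The main tool is a formula for the effect of a change in the degrees of freedom.

\begin{lemma}[Derivative in the degrees of freedom]\label{lem:derivative}
For $a,q>0$ and $b\in(0,1)$, we have $\partial_q I_b(a,q)=f(a,q,b)\,V(a,q,b)$, where
\begin{equation}\label{eq:V.series}
V(a,q,b)=\sum_{i=0}^\infty\frac{\gamma_i}{a+q+i},\qquad \gamma_i\leqdef\int_0^1u^{q-1}\big(b+(1-b)u\big)^i\,\rd u.
\end{equation}
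Equivalently,
\begin{equation}\label{eq:V.integral}
V(a,q,b)=\int_0^1\!\!\int_0^1\frac{w^{q-1}\big(v+(1-v)w\big)^{a-1}}{1-bv}\,\rd w\,\rd v.
\end{equation}
\end{lemma}

A different series for the derivative of a beta quantile with respect to a parameter is used by \citet{Askitis2021}. What matters in \eqref{eq:V.series} is that the coefficients $\gamma_i$ are positive and do not depend on $a$.

To state the first theorem, define
\[
s_{p,\nu}\leqdef\frac1p\,f\Big(\frac p2,\frac\nu2,b_{p,\nu}\Big),\qquad s_{p,\infty}\leqdef\frac{(c_p/2)^{p/2}e^{-c_p/2}}{p\,\Gamma(p/2)}.
\]
These are the slopes of the power functions at $\lambda=0$. In the one-sided case, set instead $s_{1,\nu}\leqdef(1-b_{1,\nu})^\nu/(2\pi)$ and $s_{1,\infty}\leqdef e^{-z^2}/(2\pi)$.

\begin{theorem}[Monotone efficiency and sharp bounds]\label{thm:efficiency}
Let $0<p\leq p'$ and $0<\nu<\nu'\leq\infty$, and assume that $\nu'\geq2$ if $p<p'$. For $\lambda>0$, define $r(\lambda)$ by $\beta_{p,\nu}(\lambda)=\beta_{p',\nu'}(r(\lambda)\lambda)$. Then $r$ is strictly decreasing, with
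\[
r_0\leqdef\lim_{\lambda\to0}r(\lambda)=\frac{s_{p,\nu}}{s_{p',\nu'}},\qquad r_\infty\leqdef\lim_{\lambda\to\infty}r(\lambda)=\frac{1-b_{p,\nu}}{1-b_{p',\nu'}},
\]
and $r_0<1$ when $p=p'$. Consequently,
\begin{equation}\label{eq:sandwich}
\beta_{p',\nu'}(r_\infty\lambda)<\beta_{p,\nu}(\lambda)<\beta_{p',\nu'}(r_0\lambda),\qquad\lambda>0,
\end{equation}
and neither constant can be improved. For $\rho\in(r_\infty,r_0)$, the curves $\beta_{p,\nu}(\lambda)$ and $\beta_{p',\nu'}(\rho\lambda)$ cross exactly once on $(0,\infty)$. The same statements hold in the one-sided case, with $p=p'=1$.
\end{theorem}

For example, let $t>0$ and let $z$ satisfy $\Psi(z)=\PP(T_\nu(0)>t)$. This $z$ is the corrected argument that \citet{Ouimet2022} approximates. For all $\nu,\delta>0$, Theorem~\ref{thm:efficiency} gives
\[
\Psi\bigg(z-\delta\Big(1+\frac{t^2}{\nu}\Big)^{-1/2}\bigg)<\PP\big(T_\nu(\delta)>t\big)<\Psi\bigg(z-\delta\,e^{z^2/2}\Big(1+\frac{t^2}{\nu}\Big)^{-\nu/2}\bigg).
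\]
For integer $\nu$, the non-strict form of this special case can also be deduced from the inequality of \citet{Ehrhard1983}, because the rejection region is a convex cone. The rejection regions of the other tests are not convex.

With $\nu'$ finite, the theorem says exactly when blocking pays for the degrees of freedom that it uses. Compare ten normal pairs with two independent groups of ten, using two-sided $5\%$ tests. Pairing is better at every alternative when the correlation within pairs exceeds a threshold of about $0.21$, and worse at every alternative below a threshold of about $0.10$. Between the two thresholds, the power curves cross once.

The theorem also covers the pairs of $F$-tests that \citet{Ghosh1973} and \citet{DasGuptaPerlman1974} leave unordered. Combined with their result, it shows that two distinct $F$-tests of the same level, with integer degrees of freedom, have equal power for at most one $\lambda>0$.

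We now allow arbitrary tests. Let $p,\nu\geq1$ and $k\geq0$ be integers, and consider the hypothesis $\mu=0$ in the two standard canonical models. In each, the observations are independent and all parameters are unknown.
\begin{enumerate}[(A)]
\item \emph{Linear model.} We observe $X\sim N_p(\mu,\sigma^2I)$, $Y\sim N_\nu(0,\sigma^2I)$ and $W\sim N_k(\xi,\sigma^2I)$. Here $\lambda=|\mu|^2/\sigma^2$ and $B=|X|^2/(|X|^2+|Y|^2)$.
\item \emph{Hotelling's model.} We observe $X\sim N_p(\mu,\Sigma)$, $Y_1,\dots,Y_{\nu+p-1}\sim N_p(0,\Sigma)$ and $W_i\sim N_p(\xi_i,\Sigma)$ for $1\leq i\leq k$, with $\Sigma$ positive definite. Here $\lambda=\mu^\top\Sigma^{-1}\mu$ and $B/(1-B)=X^\top E^{-1}X$, where $E=\sum_iY_iY_i^\top$.
\end{enumerate}
In both models, $B$ has the law in \eqref{eq:def}, and the \emph{classical test} rejects when $B>b_{p,\nu}$. The one-sided case is model (A) with $p=1$ and alternatives $\mu>0$. Its classical test rejects when $X>0$ and $B>b_{1,\nu}$.

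\begin{theorem}[Optimality among all tests]\label{thm:optimality}
Consider model (A), model (B) or the one-sided case, and let $\rho>0$. There exists a test $\varphi$ of level $\alpha$ such that
\begin{equation}\label{eq:guarantee}
\EE[\varphi]\geq\beta_{p,\infty}(\rho\lambda)\quad\text{at every alternative}
\end{equation}
if and only if $\rho\leq1-b_{p,\nu}$. For $\rho=1-b_{p,\nu}$, every such test equals the classical test almost everywhere.
\end{theorem}

Next, take one sample of size $n>p$ from $N_p(\mu,\Sigma)$, so that $\nu=n-p$ and $\lambda=n\mu^\top\Sigma^{-1}\mu$. Let $r$ be the efficiency for $p'=p$ and $\nu'=\infty$, and put
\[
L_n(\lambda)\leqdef n\big(1-r(\lambda)\big),\qquad d_n\leqdef n\,b_{p,n-p}.
\]
Hotelling's test has the power that the chi-square test would have with $n-L_n(\lambda)$ observations. We say that a test \emph{matches} a known-variance test if it has level $\alpha$ when the variance is unknown and is at least as powerful at every alternative.

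\begin{theorem}[Number of observations lost]\label{thm:observations}
Let $n>p\geq1$ be integers and let $\alpha\in(0,1)$.
\begin{enumerate}[(a)]
\item The loss $L_n(\lambda)$ increases strictly with $\lambda$, and its limit is $d_n$. Some test on $n$ observations matches the chi-square test on $m\geq1$ observations if and only if $n-m\geq d_n$. In that case, the classical test is strictly more powerful at every alternative.
\item We have $d_n\leq\max\{c_p,p+2\}$, and $d_n\to c_p$ as $n\to\infty$.
\item If $p\geq2$, or if $p=1$ and $\alpha\leq0.05$, then
\[
d_n/2<L_n(\lambda)<d_n,\qquad\lambda>0.
\]
The factor $1/2$ is the best one valid for all $n$, since $\inf_{\lambda>0}L_n(\lambda)\to c_p/2$.
\end{enumerate}
Parts (a) and (b) also hold in the one-sided case, with the one-sided $z$-test as the benchmark.
\end{theorem}

The value $d_n$ is approached only as the power tends to one. It is the price of a guarantee that holds for every effect size. At the $5\%$ level, this price, counted in whole observations, does not depend on the sample size.

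\begin{corollary}[The $5\%$ level]\label{cor:five}
Let $\alpha=0.05$. For univariate normal observations and every $m\geq1$, the smallest number of additional observations with which the $z$-test can be matched is
\begin{enumerate}[(i)]
\item four, for the two-sided test on one sample of size $m$;
\item three, for the one-sided test on one sample of size $m$;
\item two per group, for the two-sided test on two samples of size $m$ with a common variance, the groups being kept equal in size.
\end{enumerate}
With these additions, the Student test is strictly more powerful at every alternative.
\end{corollary}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:derivative}]
Let $G_a,G_q,G_\varepsilon$ be independent gamma variables with unit scale and shapes $a,q,\varepsilon$. Put $\kappa=b/(1-b)$ and $D=G_a/\kappa-G_q$. Then $I_b(a,q)=\PP(D\leq0)$ and $I_b(a,q+\varepsilon)=\PP(D\leq G_\varepsilon)$, so
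\[
\frac{I_b(a,q+\varepsilon)-I_b(a,q)}{\varepsilon}=\frac1{\Gamma(1+\varepsilon)}\int_0^\infty\PP(0<D\leq\tau)\,\tau^{\varepsilon-1}e^{-\tau}\,\rd\tau.
\]
The function $I_b(a,q)$ is smooth in $q$. Let $\varepsilon\downarrow0$, using monotone convergence on $(0,1)$ and dominated convergence on $(1,\infty)$. This gives
\begin{equation}\label{eq:jump}
\partial_qI_b(a,q)=\EE\bigg[\ind_{\{D>0\}}\int_D^\infty e^{-\tau}\frac{\rd\tau}{\tau}\bigg]=\int_1^\infty\EE\big[e^{-\theta D}\ind_{\{D>0\}}\big]\frac{\rd\theta}{\theta}.
\end{equation}
On $\{D>0\}$, write $G_a=\kappa\tau$ and $G_q=u\tau$, with $\tau>0$ and $0<u<1$. The Jacobian is $\kappa\tau$. With $g=b+(1-b)u$, we get
\begin{align*}
\EE\big[e^{-\theta D}\ind_{\{D>0\}}\big]
&=\frac{\kappa^a}{\Gamma(a)\Gamma(q)}\int_0^1u^{q-1}\int_0^\infty\tau^{a+q-1}e^{-\tau(\kappa+u+\theta(1-u))}\,\rd\tau\,\rd u\\
&=f(a,q,b)\int_0^1\frac{u^{q-1}\,\rd u}{(g+\theta(1-g))^{a+q}}.
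\end{align*}
Insert this in \eqref{eq:jump} and substitute $y=1/(g+\theta(1-g))$, for which $|\rd\theta|/\theta=\rd y/(y(1-gy))$. Then
\[
\frac{\partial_qI_b(a,q)}{f(a,q,b)}=\int_0^1\!\!\int_0^1\frac{u^{q-1}y^{a+q-1}}{1-gy}\,\rd y\,\rd u.
\]
Expanding $1/(1-gy)$ as a geometric series proves \eqref{eq:V.series}. For \eqref{eq:V.integral}, substitute $w=uy$ and $y=v+(1-v)w$. Then $1-gy=(1-w)(1-bv)$ and $\rd u\,\rd y=(1-w)\,\rd v\,\rd w/y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficiency}]
Write $a=p/2$, $q=\nu/2$, $N=a+q$, $x=\lambda/2$ and $b=b_{p,\nu}$. Put
\[
\pi_j=\frac{e^{-x}x^j}{\Gamma(j+1)},\qquad P_j=1-I_b(a+j,q),\qquad f_j=f(a+j,q,b).
\]

\emph{Step 1: the derivative in the noncentrality.}
The Poisson representation of $\chi_p^2(\lambda)$ gives
\begin{equation}\label{eq:mixture}
\beta_{p,\nu}(\lambda)=K\sum_{j\in J}\pi_jP_j,
\end{equation}
with $K=1$ and $J=\{0,1,2,\dots\}$. In the one-sided case, \eqref{eq:mixture} holds with $K=1/2$ and $J=\{0,\frac12,1,\frac32,\dots\}$. Indeed, expand the factor $e^{u\sqrt\lambda}$ in the $N(\sqrt\lambda,1)$ density on $\{u>0\}$. By the duplication formula, the term of degree $2j$ has mass $\pi_j/2$. Once this term is normalized, $u^2$ has the $\chi^2_{1+2j}$ law.

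The standard recurrence for the incomplete beta function reads
\begin{equation}\label{eq:recurrence}
P_j-P_{j-1}=\frac{f_j}{b\,(N+j-1)},\qquad j\in J,\ j>0.
\end{equation}
In the one-sided case, we set $P_{-1/2}=0$. Both sides then equal $(1-b)^q$ at $j=1/2$. Since $x\,\partial_x\pi_j=j\pi_j-(j+1)\pi_{j+1}$, we obtain
\begin{equation}\label{eq:dx}
x\,\partial_x\beta_{p,\nu}=\sum_{j>0}w_j,\qquad w_j\leqdef\frac{K\,j\,\pi_jf_j}{b\,(N+j-1)}>0.
\end{equation}
Thus the power increases strictly from $\alpha$ to $1$. For $y\in(\alpha,1)$, let $x(y;a,q)$ be the value of $x$ at which the power equals $y$.

\emph{Step 2: the derivative in $\nu$.}
Let $\eta=\log(b/(1-b))$ and $V_j=V(a+j,q,b)$. We have $\partial_\eta P_j=-f_j$, and Lemma~\ref{lem:derivative} gives $\partial_qP_j=-f_jV_j$ at fixed $b$. Now let $b$ vary with $q$ so that the level, and hence $P_0$, stays fixed. Then
\begin{equation}\label{eq:flow}
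\frac{\rd\eta}{\rd q}=-V_0,\qquad\frac{\rd}{\rd q}\log(1-b)=bV_0,\qquad\frac{\rd P_j}{\rd q}=f_j(V_0-V_j).
\end{equation}
Locally uniformly in the parameters, $f_j$ grows at most polynomially in $j$, and $0<V_j\leq V_0$. We may therefore differentiate \eqref{eq:mixture} term by term:
\begin{equation}\label{eq:R}
\frac{\rd\beta_{p,\nu}}{\rd q}=R(x,q)\,x\,\partial_x\beta_{p,\nu},\qquad R(x,q)\leqdef\frac{\sum_{j>0}w_jR_j}{\sum_{j>0}w_j},
\end{equation}
where, by \eqref{eq:V.series},
\[
R_j\leqdef\frac{b\,(N+j-1)(V_0-V_j)}{j}=b\sum_{i=0}^\infty\frac{\gamma_i}{N+i}\cdot\frac{N+j-1}{N+j+i}.
\]
Each of the last fractions is positive and increases strictly to $1$ with $j$. Hence $R_j$ is positive and increases strictly to $bV_0$.

The weight $w_j$ is $e^{-x}x^j$ times a positive factor free of $x$. It follows that $x\,\partial_xR$ is the covariance of $j$ and $R_j$ under the normalized weights, and this covariance is positive. (This is the quotient rule of \citet{BiernackiKrzyz1955}.) As $x\to\infty$, the normalized weight of any finite set of indices tends to zero. Therefore $R(x,q)$ increases strictly in $x$, with limit $bV_0$.

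\emph{Step 3: the case $p=p'$.}
By \eqref{eq:R}, we have $\partial_q\log x(y;a,q)=-R(x(y;a,q),q)$. With $q'=\nu'/2$ and $y=\beta_{p,\nu}(\lambda)$, this yields
\begin{equation}\label{eq:log.r}
\log r(\lambda)=-\int_q^{q'}R\big(x(y;a,u),u\big)\,\rd u.
\end{equation}
The formula extends to $q'=\infty$. Indeed, as $\nu\to\infty$, we have $\chi_\nu^2/\nu\to1$ in probability, so $\nu b_{p,\nu}\to c_p$ and $\beta_{p,\nu}\to\beta_{p,\infty}$ pointwise. The limit is continuous and strictly increasing, so the inverse functions converge too.

The integrand in \eqref{eq:log.r} increases strictly with $y$, so $r$ is strictly decreasing. By monotone convergence and \eqref{eq:flow},
\[
\lim_{\lambda\to\infty}\log r(\lambda)=\log(1-b_{p,\nu})-\log(1-b_{p,\nu'}).
\]
The integrand is also at least the first of the $R_j$, which is positive and free of $y$. Hence $r_0<1$.

\emph{Step 4: the derivative in $p$.}
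This step does not concern the one-sided case. Fix a finite $q\geq1$. Since $I_b(a,q)=1-I_{1-b}(q,a)$, Lemma~\ref{lem:derivative} gives $\partial_aP_j=f_jU_j$ at fixed $b$, where $U_j=V(q,a+j,1-b)$. By \eqref{eq:V.integral},
\[
U_j=\int_0^1w^{N+j-2}H(w)\,\rd w,\qquad H(w)\leqdef\int_0^1\frac{(1-v+v/w)^{q-1}}{1-(1-b)v}\,\rd v.
\]
Because $q\geq1$, the function $H$ is nonincreasing, and $w^{N-1}H(w)=\OO(w^a)$ as $w\to0$. Integration by parts gives
\[
(N+j-1)U_j=H(1)+\int_0^1w^{N+j-1}|H'(w)|\,\rd w,\qquad j\geq0.
\]
Therefore, for $j\geq1$,
\[
\widetilde R_j\leqdef\frac{b\,(N+j-1)(U_0-U_j)}{j}=bU_0+b\int_0^1w^{N-1}\,\frac{1-w^j}{j}\,|H'(w)|\,\rd w.
\]
This sequence is nonincreasing, with limit $bU_0$.

At fixed level, $\rd\eta/\rd a=U_0$. Hence $\rd\log(1-b)/\rd a=-bU_0$ and $\rd P_j/\rd a=-f_j(U_0-U_j)$. As in Steps 2 and 3,
\[
\partial_a\log x(y;a,q)=\frac{\sum_{j>0}w_j\widetilde R_j}{\sum_{j>0}w_j}.
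\]
The right-hand side is nonincreasing in $y$, lies between $bU_0$ and $\widetilde R_1$, and tends to $bU_0$ as $y\to1$. Integrating in $a$ shows that $x(y;p'/2,q)/x(y;p/2,q)$ is nonincreasing in $y$, with limit $(1-b_{p,2q})/(1-b_{p',2q})$.

\emph{Step 5: conclusion.}
If $p<p'$, set $\nu''=\max\{\nu,2\}\leq\nu'$ and follow the path
\[
(p,\nu)\to(p,\nu'')\to(p',\nu'')\to(p',\nu').
\]
At a given power $y$, the three efficiencies multiply. Each is nonincreasing in $y$, and at least one is strictly decreasing because $\nu<\nu'$. Their limits as $y\to1$ multiply to the stated value of $r_\infty$.

It remains to identify $r_0$. By \eqref{eq:recurrence}, we have $P_1-P_0=2s_{p,\nu}$ and $P_2-P_1=2s_{p,\nu}Nb/(a+1)$. Thus, as $\lambda\to0$,
\begin{equation}\label{eq:Taylor}
\beta_{p,\nu}(\lambda)=\alpha+s_{p,\nu}\lambda+\frac{s_{p,\nu}}{4}\Big(\frac{\Delta_\nu}{p+2}-1\Big)\lambda^2+\OO(\lambda^3),\qquad\Delta_\nu\leqdef(p+\nu)\,b_{p,\nu}.
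\end{equation}
The recurrence for the incomplete gamma function gives the same expansion for $\nu=\infty$, with $\Delta_\infty\leqdef c_p$. In the one-sided case, the term $j=1/2$ of \eqref{eq:mixture} gives $\beta_{1,\nu}(\lambda)=\alpha+\sqrt{s_{1,\nu}\lambda}+\OO(\lambda)$, and this is immediate for $\nu=\infty$. In all cases, $r_0=s_{p,\nu}/s_{p',\nu'}$. The remaining claims follow because $r$ is continuous and strictly decreasing and $\beta_{p',\nu'}$ is strictly increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimality}]
If $\rho\leq1-b_{p,\nu}$, the classical test satisfies \eqref{eq:guarantee} by Theorem~\ref{thm:efficiency}. For the converse, we use distant alternatives, in the manner of \citet{Stein1956} and \citet{GiriKiefer1964}. Let $\varphi$ satisfy \eqref{eq:guarantee}. We claim that
\begin{equation}\label{eq:claim}
\varphi=1\quad\text{almost everywhere on }\{B>1-\rho\}.
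\end{equation}
In the one-sided case, this set is to be intersected with $\{X>0\}$.

Fix a data point in this set, and denote its $X$-component by $x$. After discarding a null set, we may assume that $0<B<1$ there and, in model (B), that $E$ is invertible. For a given parameter, the joint density is proportional to $e^{-Q/2}$, where $Q$ is the sum of the squared Mahalanobis distances from the observations to their means. Choose $\mu=x/B$, and set the nuisance means equal to the observed values of $W$. Note that $\mu>0$ in the one-sided case.

In model (A), take $\sigma=1$. Then $\lambda=|x|^2/B^2$ and, at the chosen point,
\[
Q=\Big(\frac1B-1\Big)^2|x|^2+\frac{1-B}{B}\,|x|^2=(1-B)\lambda.
\]
In model (B), put $v=E^{-1}x$ and $h=B/(1-B)$, so that $v^\top x=v^\top Ev=h$. Take $\Sigma^{-1}=vv^\top+\varepsilon I$. As $\varepsilon\to0$, we have $Q\to1+h$ and $\lambda\to(1+h)^2$, so $Q/\lambda\to1-B$.

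Since $1-B<\rho$, in both models there are an alternative with noncentrality $\lambda_0$, a number $\rho'<\rho$ and an open ball $O$ around the data point such that $Q<\rho'\lambda_0$ on $O$. Divide the covariance by $\tau\geq1$, keeping the means fixed. The noncentrality becomes $\tau\lambda_0$, and the density on $O$ is at least $Ce^{-\tau\rho'\lambda_0/2}$, with $C>0$ free of $\tau$. By \eqref{eq:guarantee},
\[
Ce^{-\tau\rho'\lambda_0/2}\int_O(1-\varphi)\leq1-\beta_{p,\infty}(\tau\rho\lambda_0)\leq\Psi\big(\sqrt{\tau\rho\lambda_0}-\sqrt{c_p}\big)=e^{-\tau\rho\lambda_0/2+\OO(\sqrt\tau)}.
\]
Letting $\tau\to\infty$ shows that $\varphi=1$ almost everywhere on $O$. Countably many such balls cover the set, up to a null set, and \eqref{eq:claim} follows.

If $\rho>1-b_{p,\nu}$, the set in \eqref{eq:claim} has probability greater than $\alpha$ when $\mu=0$, so $\varphi$ cannot have level $\alpha$. If $\rho=1-b_{p,\nu}$, this set is the classical rejection region, whose null probability is exactly $\alpha$. A test of level $\alpha$ must then vanish almost everywhere outside it.
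\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:observations}]
An orthogonal transformation puts the sample in the form of model (B) with $k=0$. The known-variance test on $m$ observations has power $\beta_{p,\infty}(m\lambda/n)$. Part (a) therefore follows from Theorems~\ref{thm:efficiency} and~\ref{thm:optimality}, with $\rho=m/n$.

For (b), take $p'=p$ and expand the upper bound in \eqref{eq:sandwich} using \eqref{eq:Taylor}. The terms of order $0$ and $1$ agree. Comparing the terms of order $2$ gives, for all $0<\nu<\nu'\leq\infty$,
\begin{equation}\label{eq:Delta}
\Delta_\nu-(p+2)\leq r_0\,\big\{\Delta_{\nu'}-(p+2)\big\},\qquad\text{where } 0<r_0<1.
\end{equation}
With $\nu'=\infty$, we get $d_n=\Delta_{n-p}\leq r_0c_p+(1-r_0)(p+2)\leq\max\{c_p,p+2\}$. The limit $d_n\to c_p$ follows from $\nu b_{p,\nu}\to c_p$. The one-sided values of $d_n$ and $c_1$ at level $\alpha$ are the two-sided values at level $2\alpha$, so (b) holds in that case too.

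We record one more consequence. By \eqref{eq:Delta}, if $\Delta_\nu>p+2$, then $\Delta_{\nu'}>p+2$ for every $\nu'>\nu$. For $p=1$, $\nu=3$ and $\lambda=0$, the variable $\sqrt B$ has density $(4/\pi)\sqrt{1-u^2}$ on $(0,1)$, so
\[
\PP(4B>3)=\frac13-\frac{\sqrt3}{2\pi}=0.0576\ldots>0.05.
\]
Hence, for two-sided tests,
\begin{equation}\label{eq:three}
(\nu+1)\,b_{1,\nu}>3\qquad\text{for all real }\nu\geq3\text{ and all }\alpha\leq0.05.
\end{equation}

For (c), use the notation of the proof of Theorem~\ref{thm:efficiency}. We must show that $s_{p,\nu}/s_{p,\infty}\leq1-b/2$. By that theorem, $1-b<s_{p,\nu}/s_{p,\infty}<1$, so $s_{p,\nu}/(1-b/2)\to s_{p,\infty}$ as $\nu\to\infty$. It is thus enough to prove that $s_{p,\nu}/(1-b/2)$ increases with $q$.

By \eqref{eq:V.integral},
\[
V_0=\int_0^1\frac{\omega(v)}{1-bv}\,\rd v,\qquad\omega(v)\leqdef\int_0^1w^{q-1}\big(v+(1-v)w\big)^{a-1}\,\rd w.
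\]
Differentiating $\partial_qI_b(a,q)=f_0V_0$ in $\eta$ gives $\partial_qf_0=\partial_\eta(f_0V_0)$. Since $s_{p,\nu}=f_0/p$ and $\rd\eta/\rd q=-V_0$, it follows that
\begin{equation}\label{eq:ds}
\frac{\rd}{\rd q}\log s_{p,\nu}=\partial_\eta V_0=b(1-b)\int_0^1v\,g(v)\,\rd v,\qquad g(v)\leqdef\frac{\omega(v)}{(1-bv)^2}.
\end{equation}
Also, $\rd\log(1-b/2)/\rd q=b(1-b)V_0/(2-b)$. Subtracting, we find
\[
\frac{\rd}{\rd q}\log\frac{s_{p,\nu}}{1-b/2}=\frac{b(1-b)}{2-b}\int_0^1(2v-1)\,g(v)\,\rd v.
\]
We check in three cases that the last integral is positive.

If $p\geq2$, then $\omega$ is nondecreasing. So $g$ is increasing, and the integral is positive.

If $p=1$, $\alpha\leq0.05$ and $\nu\geq4$, then $\omega$ is log-convex, being a mixture of log-convex functions. Thus $\omega'/\omega\geq\omega'(0)/\omega(0)=-1/(\nu-3)$. By \eqref{eq:three},
\[
(\log g)'\geq2b-\frac1{\nu-3}>\frac6{\nu+1}-\frac1{\nu-3}>0,
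\]
so $g$ is again increasing.

If $p=1$, $\alpha\leq0.05$ and $\nu<4$, then $b>b_{1,4}>3/5$ by \eqref{eq:flow} and \eqref{eq:three}. The function $\sqrt v\,\omega(v)=\int_0^1w^{q-1}(1-w+w/v)^{-1/2}\,\rd w$ is increasing. Hence $g(v)=h(v)\,v^{-1/2}(1-3v/5)^{-2}$ with $h$ positive and increasing, and
\[
\int_0^1(2v-1)\,g(v)\,\rd v\geq h(1/2)\int_0^1\frac{(2v-1)\,\rd v}{\sqrt v\,(1-3v/5)^2}=h(1/2)\sum_{j=0}^\infty\frac{2(j+1)(2j-1)}{(2j+1)(2j+3)}\Big(\frac35\Big)^j.
\]
The term $j=0$ equals $-2/3$. All other terms are positive, and those with $1\leq j\leq6$ already sum to more than $0.669$. This proves the inequalities in (c).

Finally, let $q\to\infty$. The function $\omega$ is monotone, with $\omega(0)=1/(N-1)$ and $\omega(1)=1/q$. So $q\omega\to1$ uniformly, while $b\to0$. By \eqref{eq:flow} and \eqref{eq:ds}, the ratio of $\rd\log s_{p,\nu}/\rd q$ to $\rd\log(1-b)/\rd q$ tends to $1/2$. Integrating from $q$ to $\infty$ gives $\log(s_{p,\nu}/s_{p,\infty})\sim\frac12\log(1-b)$. Therefore $\inf_{\lambda>0}L_n(\lambda)=n(1-s_{p,\nu}/s_{p,\infty})\to c_p/2$.
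\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:five}]
A test may ignore observations. In each case, it is therefore enough to show that the stated number suffices and that one fewer does not. We will use the fact that a positive Student critical value $t$ exceeds the corresponding normal one. This follows from Jensen's inequality, because the $\chi_1^2$ survival function is strictly convex.

(i) We have $c_1=3.841\ldots$, so $d_{m+4}<4$ by Theorem~\ref{thm:observations}(b). By \eqref{eq:three}, $d_{m+3}>3$ for all $m\geq1$. Now apply Theorem~\ref{thm:observations}(a).

(ii) Here $c_1=2.705\ldots$, so $d_n\leq3$. It remains to show that $d_n>2$ for $n\geq3$, which is equivalent to $t^2>2(n-1)/(n-2)$. For $n\geq5$, this holds because $t^2>c_1>8/3$. For $n=3$ and $n=4$, the null probability $\PP(nB>2)$ equals $1-\sqrt{2/3}$ and $1/2-1/\pi$, respectively. Both exceed $2\alpha=0.1$, so $d_n>2$.

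(iii) With $n$ observations per group, we are in model (A) with $p=k=1$ and $\nu=2n-2$. By Theorem~\ref{thm:optimality}, matching is possible if and only if $m/n\leq\nu/(\nu+t^2)$, and then Theorem~\ref{thm:efficiency} gives strict dominance. For $n=m+1$, the condition reads $t^2\leq2$, which is false. For $n=m+2$, it reads
\[
(\nu+2)\,b_{1,\nu}\leq4,\qquad\text{that is,}\qquad t^2\leq\frac{4\nu}{\nu-2},
\]
where $\nu\geq4$ is even. If $\nu\geq24$, Theorem~\ref{thm:observations}(b) gives $(\nu+2)\,b_{1,\nu}\leq\frac{26}{25}\,c_1<4$. The ten remaining cases follow from the standard table of upper $5\%$ points of $F_{1,\nu}$:
\[
\begin{array}{c|cccccccccc}
\nu&4&6&8&10&12&14&16&18&20&22\\ \hline
t^2&7.709&5.987&5.318&4.965&4.747&4.600&4.494&4.414&4.351&4.301\\
4\nu/(\nu-2)&8.000&6.000&5.333&5.000&4.800&4.667&4.571&4.500&4.444&4.400
\end{array}
\]
In every column, $t^2<4\nu/(\nu-2)$, as required.
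\end{proof}

\begin{thebibliography}{99}

\bibitem[Askitis(2021)]{Askitis2021}
Askitis, D. 2021. Logarithmic concavity of the inverse incomplete beta function with respect to the first parameter. \emph{Math. Scand.}, \textbf{127}, 111--130.

\bibitem[Biernacki \& Krzy\.z(1955)]{BiernackiKrzyz1955}
Biernacki, M., \& Krzy\.z, J. 1955. On the monotonity of certain functionals in the theory of analytic functions. \emph{Ann. Univ. Mariae Curie-Sk{\l}odowska Sect. A}, \textbf{9}, 135--147.

\bibitem[Das~Gupta \& Perlman(1974)]{DasGuptaPerlman1974}
Das Gupta, S., \& Perlman, M.~D. 1974. Power of the noncentral $F$-test: effect of additional variates on Hotelling's $T^2$-test. \emph{J. Amer. Statist. Assoc.}, \textbf{69}, 174--180.

\bibitem[Ehrhard(1983)]{Ehrhard1983}
Ehrhard, A. 1983. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, \textbf{53}, 281--301.

\bibitem[Fisher(1935)]{Fisher1935}
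Fisher, R.~A. 1935. \emph{The Design of Experiments}. Oliver and Boyd, Edinburgh.

\bibitem[Ghosh(1973)]{Ghosh1973}
Ghosh, B.~K. 1973. Some monotonicity theorems for $\chi^2$, $F$ and $t$ distributions with applications. \emph{J. Roy. Statist. Soc. Ser. B}, \textbf{35}, 480--492.

\bibitem[Giri \& Kiefer(1964)]{GiriKiefer1964}
Giri, N., \& Kiefer, J. 1964. Local and asymptotic minimax properties of multivariate tests. \emph{Ann. Math. Statist.}, \textbf{35}, 21--35.

\bibitem[Giri et~al.(1963)]{GiriKieferStein1963}
Giri, N., Kiefer, J., \& Stein, C. 1963. Minimax character of Hotelling's $T^2$ test in the simplest case. \emph{Ann. Math. Statist.}, \textbf{34}, 1524--1535.

\bibitem[Guenther(1981)]{Guenther1981}
Guenther, W.~C. 1981. Sample size formulas for normal theory $T$ tests. \emph{Amer. Statist.}, \textbf{35}, 243--244.

\bibitem[Hodges \& Lehmann(1970)]{HodgesLehmann1970}
Hodges, J.~L., Jr., \& Lehmann, E.~L. 1970. Deficiency. \emph{Ann. Math. Statist.}, \textbf{41}, 783--801.

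\bibitem[Johnson \& Welch(1940)]{JohnsonWelch1940}
Johnson, N.~L., \& Welch, B.~L. 1940. Applications of the non-central $t$-distribution. \emph{Biometrika}, \textbf{31}, 362--389.

\bibitem[Neyman \& Tokarska(1936)]{NeymanTokarska1936}
Neyman, J., \& Tokarska, B. 1936. Errors of the second kind in testing ``Student's'' hypothesis. \emph{J. Amer. Statist. Assoc.}, \textbf{31}, 318--326.

\bibitem[Ouimet(2022)]{Ouimet2022}
Ouimet, F. 2022. Refined normal approximations for the Student distribution. arXiv:2201.05950.

\bibitem[Pinelis(2015)]{Pinelis2015}
Pinelis, I. 2015. Exact bounds on the closeness between the Student and standard normal distributions. \emph{ESAIM Probab. Stat.}, \textbf{19}, 24--27. arXiv:1101.3328.

\bibitem[Stein(1956)]{Stein1956}
Stein, C. 1956. The admissibility of Hotelling's $T^2$-test. \emph{Ann. Math. Statist.}, \textbf{27}, 616--623.

\bibitem[van~Eeden(1961)]{vanEeden1961}
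van Eeden, C. 1961. Some approximations to the percentage points of the non-central $t$-distribution. \emph{Rev. Inst. Internat. Statist.}, \textbf{29}, 4--31.

\bibitem[Vos(2026)]{Vos2026}
Vos, P.~W. 2026. On the role of Fisher information, variance and asymptotics in statistical inference. arXiv:2611.27683.

\bibitem[Walsh(1949)]{Walsh1949}
Walsh, J.~E. 1949. On the ``information'' lost by using a $t$-test when the population variance is known. \emph{J. Amer. Statist. Assoc.}, \textbf{44}, 122--125.

\end{thebibliography}

\end{document}
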